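# A Cube Law for Stochastic Relaxation with Approximate Pixel Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic relaxation is studied when the candidate for each pixel is drawn with a fixed relative error, less than one, from the exact conditional distribution and is then corrected by the Hastings rule. The field is any positive eight-neighbor Markov random field with $N$ pixels and finitely many gray levels, updated in random order at fixed temperature. The number of sweeps required is shown to be at most the cube of the number required by the Gibbs sampler, apart from factors logarithmic in $N$ and in the smallest conditional probability. The proof derives a logarithmic Sobolev inequality from the mixing time of the given field alone. The cube is shown to be necessary however small the relative error. Up to logarithms, it is attained by a binary restoration problem with suitably chosen data and generator, at a temperature of order $1/\log N$.

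## 1 Introduction

The cost of replacing the Gibbs sampler by a slightly inexact, corrected generator will be determined up to logarithmic factors. If the Gibbs sampler needs $t$ sweeps of an image with $N$ pixels, the corrected sampler will be shown to need at most about

$$t\,\min(t^2,N) \tag{1}$$

sweeps. In particular, convergence in polylogarithmically many sweeps is preserved. Examples will show that Equation 1 is attained for every fixed positive error.

Bilbro [4] proved that relaxation has characteristic time at most $1/(1-2\bar\delta)$ when the generator is within relative error $\bar\delta<1/2$ of the Gibbs distribution of the whole image. His restoration algorithm changes one pixel at a time, so it cannot meet that hypothesis. His experiments nevertheless suggested a similar dependence on the quality of the generator. The question answered here is what remains of his theorem when the error is measured pixel by pixel.

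Previous comparisons of exact and corrected samplers concern the spectral gap [19] or the conductance [1]. They control the eventual rate of convergence, but from an arbitrary initial image they lose a factor of order $N$. Uncorrected approximations, which alter the stationary distribution, are treated in [16]. A logarithmic Sobolev inequality avoids the factor $N$. Such inequalities are known under mixing hypotheses that hold uniformly over regions and boundary conditions [17, 20], hypotheses which are closely tied to optimal mixing time [10]. They are also known under contractive couplings [5]. In the other direction, bounded changes of the transition rates can change the mixing time of random walks on specially built graphs [9, 13, 14, 15]. Those walks are not single-pixel dynamics of a Markov random field.

The present upper bound differs in assuming only the mixing time of one field with one set of data. No monotonicity, coupling, or uniformity over boundary conditions is required. The first example occurs in Bilbro's own model with two gray levels. That model is attractive, so additional Gibbs updates never delay its convergence from an extreme image [18]. The generator in that example consults distant pixels. A further example, with more general potentials, uses a generator that consults only neighbors.

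## 2 Development of the general theory

Let $\pi$ be a positive distribution on rectangular images with $N\ge2$ pixels and a finite set of at least two gray levels. The conditional probability $\pi_i(a|x)$ of level $a$ at pixel $i$ is assumed to depend only on the eight neighbors of $i$. Define

$$b=\max_{i,a,x}\log\frac1{\pi_i(a|x)}\ \ge\ \log 2 .$$

By the chain rule, every configuration of a set $S$ of pixels has conditional probability at least $e^{-b|S|}$ given the other pixels.

A *generator* assigns a positive distribution $\gamma_i(\cdot|x)$ to each pixel and current image. It is *local* if it depends only on $x_i$ and the neighbors of $i$. Its *deviation* is

$$\max_{i,a,x}\left|\frac{\gamma_i(a|x)}{\pi_i(a|x)}-1\right|.$$

Each pixel is visited at rate one, so that a unit of time is one sweep. A candidate is generated and is accepted by the rule of [4, 12]. If $y$ differs from $x$ only at $i$, a visit to $i$ produces $y$ with probability

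$$P_i(y|x)=\pi_i(y_i|x)\,\min\left(\frac{\gamma_i(y_i|x)}{\pi_i(y_i|x)},\ \frac{\gamma_i(x_i|y)}{\pi_i(x_i|y)}\right). \tag{2}$$

Each $P_i$ satisfies detailed balance. The *mixing time* $t_\gamma$ is the least time at which the total variation distance from $\pi$ is at most $1/4$ for every initial image. The Gibbs sampler has $\gamma_i=\pi_i$, and its mixing time is written $t_G$.

With inner products in $L^2(\pi)$, put

$$\mathcal E_i(u)=\langle u,(I-P_i)u\rangle,\qquad \mathcal E_\gamma=\sum_i\mathcal E_i,\qquad \operatorname{Ent}f=\pi(f\log f)-\pi(f)\log\pi(f).$$

At time $t_\gamma$ any two rows of the transition matrix are within total variation $1/2$, so its second eigenvalue is at most $1/2$. Therefore

$$\operatorname{Var}u\le\frac{t_\gamma}{\log2}\,\mathcal E_\gamma(u). \tag{3}$$

Throughout this section $C$ denotes an absolute constant.

### 2.1 An entropy inequality from the mixing time

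The following estimate is a form of Gao's union bound for successive projections [11].

**Lemma:** Let $K_1,\dots,K_k$ be self-adjoint with spectra in $[0,1]$, and let $S=\sum_j\langle u,(I-K_j)u\rangle$. Then

$$\langle u,(I-K_k\cdots K_1)u\rangle\le 2S .$$

**Proof:** Put $L_j=I-K_j$, $e_0=0$ and $e_j=u-K_j\cdots K_1u$. Then $e_j=L_ju+K_je_{j-1}$. Convexity of the square, applied in an eigenbasis of $K_j$, gives

$$\|e_j\|^2\le\langle u,L_ju\rangle+\|e_{j-1}\|^2-\langle e_{j-1},L_je_{j-1}\rangle .$$

Summation shows that $\sum_j\langle e_{j-1},L_je_{j-1}\rangle\le S$. Since $e_j-e_{j-1}=L_j(u-e_{j-1})$, the Cauchy–Schwarz inequality gives

$$\langle u,e_k\rangle=S-\sum_j\langle u,L_je_{j-1}\rangle\le2S.\qquad\square$$

Define

$$A(t)=b\,t\,\min\{N,\ (t+\log N)^2\}.$$

**Theorem 1:** For every local generator, including that of the Gibbs sampler, and every function $u$,

$$\operatorname{Ent}(u^2)\le C\,A(t_\gamma)\,\mathcal E_\gamma(u). \tag{4}$$

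**Proof:** Write $t=t_\gamma$. First take $u\ge0$, with $f=u^2$ and $\pi(f)=1$. For $H\ge0$, $w>0$ and $0\le v\le e^Hw$,

$$v\log\frac vw-v+w\le(2+H)(\sqrt v-\sqrt w)^2. \tag{5}$$

This is Taylor's theorem at $r=1$ for $2r^2\log r-r^2+1$, whose second derivative is $4+4\log r$. Taking $v=f$, $w=1$ and $H=bN$ gives $\operatorname{Ent}f\le2(2+bN)\operatorname{Var}u$. With Equation 3, this proves the bound involving $N$. It remains to prove the bound involving $(t+\log N)^2$.

*Division into blocks.* Realize the process by applying $K_i=(I+P_i)/2$ at rate two at each pixel. Let $\xi_i$ consist of the update times of pixel $i$ in $[0,t]$ and the independent random numbers used at those times. Start from an independent $X\sim\pi$, and let $Y$ be the image at time $t$.

By reversibility, $f_t(x)=E[f(Y)|X=x]$ is the density reached at time $t$ from the density $f$. A stochastic matrix multiplies relative entropy by at most the largest total variation distance between its rows [7]. Hence $\operatorname{Ent}f_t\le\frac12\operatorname{Ent}f$.

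Cut the image along a square grid of spacing $R=\lceil120t+3\log N\rceil$ into blocks $B$. Subadditivity of entropy over independent variables [6] gives

$$\tfrac12\operatorname{Ent}f\le\operatorname{Ent}f-\operatorname{Ent}f_t=E\operatorname{Ent}_\xi f(Y)\le\sum_BE\operatorname{Ent}_{\xi_B}f(Y). \tag{6}$$

Here a subscript names the variables over which the entropy is taken.

Fix $B$, and let $B^+$ consist of the pixels within distance $R$ of $B$ in the maximum norm. Thus $|B^+|\le9R^2$, and each pixel lies in at most nine such sets. Let $Y'$ be the final image when all updates in $B$ are deleted. Let $\bar f$ be the conditional expectation of $f$ given the pixels outside $B^+$, and put

$$w=f(Y')+\frac{\bar f(Y')+1}{N}.$$

Since $w$ does not depend on $\xi_B$, the variational formula for entropy [6] gives

$$E\operatorname{Ent}_{\xi_B}f(Y)\le E\left[f(Y)\log\frac{f(Y)}w-f(Y)+w\right]. \tag{7}$$

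*Reordering the updates.* Call an update *influenced* if it occurs in $B$, or if its pixel equals or neighbors that of an earlier influenced update. This depends only on the update times. Let $\mathcal G$ be the event that all influenced updates occur in $B^+$. If $\mathcal G$ fails, there are $R$ updates at increasing times along a path of neighboring pixels. Thus

$$\Pr(\mathcal G^c)\le N8^R\frac{(2t)^R}{R!}\le N\left(\frac{16et}{R}\right)^R\le N^{-2}. \tag{8}$$

Condition on all the update times. An uninfluenced update commutes with every earlier influenced one, because their pixels are distinct and are not neighbors. The uninfluenced updates can therefore be performed first, producing an image $Z\sim\pi$. The influenced updates then lead from $Z$ to $Y$, and those of them outside $B$ lead from $Z$ to $Y'$. Their random numbers are independent of $Z$. In particular, $Y$ and $Y'$ each have conditional distribution $\pi$.

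If the influenced updates occur at pixels $i_1,\dots,i_k$, the Lemma gives

$$E\big[(u(Y)-u(Z))^2\,\big|\,\text{times}\big]=2\langle u,(I-K_{i_k}\cdots K_{i_1})u\rangle\le2\sum_j\mathcal E_{i_j}(u).$$

The same bound holds for $Y'$. Each pixel has $2t$ updates on average, so

$$E\big[(u(Y)-u(Y'))^2;\mathcal G\big]\le16t\sum_{i\in B^+}\mathcal E_i(u). \tag{9}$$

*Summation.* On $\mathcal G$ the images $Y$ and $Y'$ agree outside $B^+$. Hence $\bar f(Y')\ge e^{-9bR^2}f(Y)$, and Equation 5 applies with $H=9bR^2+\log N$. Moreover

$$(u(Y)-\sqrt w)^2\le2(u(Y)-u(Y'))^2+\frac{2(\bar f(Y')+1)}N .$$

Off $\mathcal G$, Equation 5 applies with $H=bN+\log N$. Given the times, $(u(Y)-\sqrt w)^2\le f(Y)+w$ has mean at most 3. There are at most $N$ blocks, so Equations 6–9 yield

$$\tfrac12\operatorname{Ent}f\le(2+9bR^2+\log N)\big(288t\,\mathcal E_\gamma(u)+4\big)+\frac{3(2+bN+\log N)}N .$$

Homogeneity and the inequality $\mathcal E_\gamma(|u|)\le\mathcal E_\gamma(u)$ remove the restrictions on $u$, both here and in the bound involving $N$. Thus

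$$\operatorname{Ent}(u^2)\le CbR^2\big(t\,\mathcal E_\gamma(u)+\|u\|^2\big). \tag{10}$$

Rothaus's lemma [3] states that $\operatorname{Ent}(u^2)\le\operatorname{Ent}((u-\pi u)^2)+2\operatorname{Var}u$. Apply Equation 10 to $u-\pi u$ and use Equation 3. Since $R\le C(t+\log N)$, Equation 4 follows. $\square$

### 2.2 Convergence in finite time

As in [4], let $\bar\epsilon(t)=\max_x|p(x,t)/\pi(x)-1|$, where $p(\cdot,t)$ is the distribution at time $t$.

**Theorem 2:** (a) Let $\gamma$ be any generator, local or not, with $\gamma_i(a|x)\ge\kappa\,\pi_i(a|x)$ for some $\kappa>0$ and all $i,a,x$. Deviation at most $\bar\delta<1$ allows $\kappa=1-\bar\delta$. From every initial distribution,

$$\bar\epsilon(t)\le\exp\left(2-\frac{\kappa\log2}{t_G}(t-t_0)\right)\quad\text{for } t\ge t_0=\frac C\kappa A(t_G)\log(bN). \tag{11}$$

In particular $t_\gamma\le C\kappa^{-1}A(t_G)\log(bN)$.

(b) Conversely, every local generator satisfies $t_G\le C\,A(t_\gamma)\log(bN)$.

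**Proof:** Diaconis and Saloff-Coste [8] prove the following for a reversible chain whose least stationary probability is $\pi_*\le1/e$. If its spectral gap is at least $\lambda$ and $\alpha\operatorname{Ent}(u^2)\le\mathcal E(u)$ for all $u$, then

$$\bar\epsilon\left(\frac{\log\log(1/\pi_*)}{2\alpha}+r\right)\le e^{2-\lambda r}\qquad(r\ge0).$$

Here $e^{-bN}\le\pi_*\le1/4$. Equation 2 shows that $\mathcal E_\gamma\ge\kappa\mathcal E_G$. Equations 3 and 4 for the Gibbs sampler therefore allow $\lambda=\kappa\log2/t_G$ and $\alpha=\kappa/(CA(t_G))$. This proves (a).

For (b), let $E_i$ denote conditional expectation given all pixels except $i$. Since $P_i$ is self-adjoint and fixes $E_iu$, one has $\mathcal E_i(u)\le2\|u-E_iu\|^2$. Thus $\mathcal E_G\ge\mathcal E_\gamma/2$, and the same argument applies with the samplers exchanged. $\square$

The characteristic time in Equation 11 is proportional to $t_G/(1-\bar\delta)$, much as in Bilbro's theorem. The difference is the delay $t_0$, which the examples below show to be unavoidable.

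## 3 Application to Bayesian image restoration

For observed data $g$, the posterior distribution of [4] is

$$\pi(x)\propto\exp\left(-\frac1T\Big[\sum_i\frac{(x_i-g_i)^2}{2\sigma^2}-h\sum_{i\sim j}\Big(1-\frac{|x_i-x_j|}d\Big)_+\Big]\right), \tag{12}$$

where $\sigma,h,d>0$ and the second sum is over pairs of neighbors.

### 3.1 The Gaussian generator

Suppose that the gray levels are consecutive integers which include every $g_i$. Bilbro's generator is

$$\gamma_i(a)=\frac{e^{-(a-g_i)^2/2s^2}}{Z_i(s)} .$$

Assume $s\ge s_0=\sigma\sqrt T$. The neighbors contribute a factor between $1$ and $e^{8h/T}$ to the conditional weight, so $\pi_i/\gamma_i\le e^{8h/T}Z_i(s)/Z_i(s_0)$.

Let $r=\lceil s/s_0\rceil$. Dividing $a-g_i$ by $r$ and rounding toward zero maps each term of $Z_i(s)$ to a term of $Z_i(s_0)$ that is at least as large. At most $2r$ terms have the same image. Hence Theorem 2 applies with

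$$\frac1\kappa=\frac{4e^{8h/T}s}{\sigma\sqrt T}.$$

The resulting bound is linear in $s$, like the running times reported in [4]. For fixed parameters and gray levels, and any such data, the two parts of Theorem 2 show that this generator mixes in polylogarithmically many sweeps if and only if the Gibbs sampler does.

### 3.2 Dependence on the generator

From here on $0<\bar\delta\le1/2$ is fixed, $c=1-\bar\delta$, and constants may depend on $\bar\delta$.

**Theorem 3:** Fix $\sigma,h,d$ and use the gray levels $0$ and $1$. Let $n$ be a sufficiently large integer, let $\tau\ge n$, and let the image be a square of side at least $10n$. There are bounded real data $g$, a temperature of order $1/\log(N\tau)$, and a generator of deviation at most $\bar\delta$, for which the posterior in Equation 12 satisfies

$$b\le C\log(N\tau),\qquad t_G\le C\tau\log^2N,\qquad t_\gamma\ge\frac{\tau n^2}5 .$$

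Taking $n$ as large as permitted shows that Theorem 2(a) is sharp up to powers of $\log(N\tau)$ in both ranges of Equation 1.

The construction has a long, slow path called the belt and a short path called the gate. When the gate opens, a fast network brightens the whole belt. The Gibbs sampler opens the gate quickly, while the inexact generator uses the motion of the belt to keep it shut. This mechanism is an information ratchet of the kind studied for molecular motors [2].

**Proof:** *Thresholds.* For binary images Equation 12 takes the form

$$\pi(x)\propto\exp\Big(J\Big[\sum_{i\sim j}x_ix_j-\sum_i\theta_ix_i\Big]\Big),\qquad J=\frac{2h\min(1,1/d)}T .$$

Each $\theta_i$ is a nonconstant affine function of $g_i$, so it can be prescribed. Choose $T$ so that $J=20\log(N\tau)$, and put $\varepsilon=1/\tau$. Level $1$ will be called bright.

An ideal update of a pixel of *type* $(\ell,q)$ makes it bright if it has more than $\ell$ bright neighbors and dark if it has fewer. With exactly $\ell$ bright neighbors it becomes bright with probability $q$. Set

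$$\theta_i=\ell-\frac1J\log\frac q{1-q}\quad\text{for } q\in\{\varepsilon,1-\varepsilon\},\qquad \theta_i=\ell-\frac12\quad\text{for } q=1 .$$

The true conditional probabilities then differ from the ideal ones by at most $e^{-J/2}=(N\tau)^{-10}$. The true and ideal processes can thus be coupled to agree until time $(N\tau)^2$ with probability $1-o(1)$. This remains so if corresponding rates are multiplied by factors at most one. Only $0\le\ell\le9$ will be used, so the data are bounded and $b\le10J$.

*Layout.* For $r=0,\dots,n-1$, let $[p,y]$ denote the pixel $(p,8r+y)$.

- The *belt* runs, for each $r$ in turn, through $[p,\,p\bmod2]$ for $p=0,\dots,2n$, then through $[2n+1,y]$ for $y=1,\dots,5$, then through $[p,\,6-(p\bmod2)]$ for $p=2n,\dots,0$, and then through $[-1,7]$. Its pixels are numbered $1,\dots,2M$, where $M=2n^2+4n$.
- The *valves* are $[p,2]$ and $[p,4]$ for odd $p$ between $1$ and $2n-1$.
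- The *wire* consists of $[p,3]$ for $-3\le p\le2n-1$, together with $(-3,y)$ for $0\le y\le8n$.
- The *gate* has pixels numbered $j=1,\dots,2m$ at $(-3,j-2m-1)$. The integer $m=O(\log n)$ is chosen below.

After translation this fits in the image. On the belt and on the gate, only consecutive pixels are neighbors. Each valve touches at least two wire pixels and exactly one belt pixel, which is even-numbered. The only other contact between the four parts joins the last gate pixel to the wire. Each even belt pixel either touches a valve or comes at most six places after one that does.

The types are assigned as follows.

| Pixels | Type |
|---|---|
| First belt pixel and first gate pixel | $(0,\varepsilon)$ |
| Other odd belt and gate pixels | $(1,\varepsilon)$ |
| Even gate pixels except the last | $(1,1-\varepsilon)$ |
| Last gate pixel, even belt pixels, wire | $(1,1)$ |
| Valves | $(2,1)$ |
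| All remaining pixels | $(9,1)$ |

Let $x^*$ be the image in which exactly the four named parts are bright.

Start the ideal process from the dark image. Until the last gate pixel is lit, the bright pixels are the first $k$ of the belt and the first $z$ of the gate. Their rates of change are as follows.

- An even $k<2M$ increases at rate $\varepsilon$. An odd $k$ increases at rate $1$ and decreases at rate $1-\varepsilon$.
- An even $z$ moves in each available direction at rate $\varepsilon$. An odd $z$ moves in each direction at rate $1-\varepsilon$, except that the final step has rate $1$.

*The Gibbs sampler is fast.* The jumps of $z$ form a simple random walk reflected at zero, with a favorable bias at the final step. Thus $z$ reaches $2m$ in expected time at most $4m^2\tau$. The gate then remains bright.

Every wire pixel lies within $O(n)$ wire steps of the gate. With probability $1-o(1)$, the wire, the valves and the belt pixels touching them therefore become permanently bright in a further time $O(n+\log N)$.

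If an even belt pixel is permanently bright, the next two become permanently bright as soon as they are bright together. This has probability at least $\varepsilon/C$ in each unit of time. Three such steps suffice to reach any remaining even pixel, and the odd pixels then brighten at their next updates. Consequently all four parts are bright at time $C\tau\log^2N$ with probability at least $0.95$.

The ideal update is monotone in the neighbors, so the same holds from every initial image. All remaining pixels are dark after their first update. The true Gibbs sampler is therefore at $x^*$ at this time with probability at least $0.9$ from every start. It follows that $\pi(x^*)\ge0.9$ and $t_G\le C\tau\log^2N$.

*The generator.* For any image let $\bar k$ and $\bar z$ count the bright even-numbered pixels of the belt and gate. Mark belt pixels $2j+1$ and $2j+2$ when $j+\bar z$ is even. Mark gate pixels $2j+1$ and $2j+2$ when $j+\bar k$ is even. Whether a pixel is marked does not depend on its own value.

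At a marked pixel whose current value has conditional probability at least $1/2$, generate the other value with $c$ times its conditional probability. Give the remaining probability to the current value. In all other cases use the exact conditional distribution. The deviation is at most $\bar\delta$. By Equation 2, both rates of a marked pixel are multiplied by $c$, and all other rates are unchanged.

*The corrected sampler is slow.* Start from the dark image. Extend the belt and gate periodically without end, which changes nothing until $k=2M$ or $z=2m-1$. Say that the process *rests* when $k$ and $z$ are both even, and divide its motion into excursions between rests.

When exactly one of $k,z$ is odd, the next jump ends the excursion with probability $1-O(\varepsilon)$. When both are odd, the next jump leaves exactly one odd. Hence

$$\Pr(\text{an excursion has more than }2r\text{ jumps})\le(C\varepsilon)^r. \tag{13}$$

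From a rest with $\bar z\ge1$, an excursion starts by advancing the belt, raising the gate, or lowering the gate. The respective rates are

$$(c\varepsilon,\ c\varepsilon,\ \varepsilon)\quad\text{if }\bar k+\bar z\text{ is even},\qquad(\varepsilon,\ \varepsilon,\ c\varepsilon)\quad\text{if }\bar k+\bar z\text{ is odd}.$$

The second jump completes the move or undoes it, each with probability $1/2+O(\varepsilon)$. A completed move reverses the parity of $\bar k+\bar z$. Up to $O(\varepsilon)$, its mean effect on $\bar z$ is $-a_0$ from even parity and $+a_1$ from odd parity, where

$$a_0=\frac{1-c}{1+2c}\ >\ a_1=\frac{1-c}{2+c}.$$

Define

$$V=\bar z+\tfrac12(a_0+a_1)\,\mathbf 1\{\bar k+\bar z\text{ is odd}\}.$$

For either parity, the mean change of $V$ in such an excursion is $-(a_0-a_1)/4+O(\varepsilon)$. Equation 13 bounds the exponential moments of this change. For large $n$ there is therefore a constant $\eta\in(0,1]$, depending only on $c$, with $Ee^{\eta\Delta V}\le1$ whenever $\bar z\ge1$. From $\bar z=0$, the next value of $e^{\eta V}$ has bounded mean. After $r$ excursions, then,

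$$Ee^{\eta V}\le C(r+1).$$

Choose $m=\lceil(20/\eta)\log n\rceil$. The probability that $\bar z\ge m/2$ at the end of any of the first $M$ excursions is at most $CM^2n^{-10}=o(1)$. By Equation 13, with probability $1-o(1)$ none of these excursions has more than $m/2$ jumps. On these events $z<2m-1$ throughout the first $M$ excursions.

Excursions begin at rate at most $3\varepsilon$, and $k$ leaves even values at rate at most $\varepsilon$. At time $\tau M/10$, with probability $1-o(1)$, fewer than $M$ excursions have begun and $k<2M$. The wire is then still dark, whereas $\pi(x^*)\ge0.9$. Hence $t_\gamma\ge\tau M/10\ge\tau n^2/5$. $\square$

### 3.3 Local generators

With more general potentials, local generators attain the cube in both parts of Theorem 2. The construction steers a sequence of effectively irreversible choices, as in the trees of Ding and Peres [9].

**Theorem 4:** For every sufficiently large odd $n$ there are two fields on the $n\times n$ image. Each has pixel-dependent pair potentials, $O(\log n)$ gray levels, $b=O(\log n)$, and a local generator of deviation at most $\bar\delta$. For the first,

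$$t_G\le Cn\log^2n,\qquad t_\gamma\ge n^3/10 .$$

For the second, these inequalities hold with $t_G$ and $t_\gamma$ exchanged.

**Proof:** Number the pixels $1,\dots,N$ along the rows in alternating directions, and put $x_0=0$. The gray levels are a *blank*, a *star*, and the *numbers* $0,\dots,m$, where $m=\lceil C\log n\rceil$. Put $D=10\log n$ and $\rho=2c/(1+c)\in[2/3,1)$. Let $\omega=1$ for the first field and $\omega=\sqrt\rho$ for the second. Take $\pi\propto e^{-U}$, where $U$ has the following terms.

1. A number costs $\log n$ at an odd pixel and $-D$ at an even pixel. A star costs $2D$ and a blank costs nothing.
2. The pair $(x_{i-1},x_i)$ is *legal* if it contains a star, if $x_i$ is blank, or if it consists of numbers that differ by one for odd $i$ and agree for even $i$. An illegal pair costs $4D$. A legal pair with $x_i=x_{i-1}+1$ costs $-\log\omega$.
3. Pixel $i$ is *primed* if $x_{i-1}=m$, or if $i=N$ and $x_{N-1}$ is a number. A star at a primed pixel adds $-4D$. Each horizontally or vertically adjacent pair of stars adds $-8D$.

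Comparison of these energies shows that a Gibbs update obeys the following rules, except with probability $O(mn^{-10})$.

- A pixel becomes a star exactly when it is primed, is horizontally or vertically adjacent to a star, or has no other value making its pairs legal.
- Otherwise an even pixel takes its legal number if it has one, and is blank if not.
- Otherwise an odd pixel chooses among its legal values. When it follows a number $z$ and precedes a blank, the weights of blank, $z+1$ and $z-1$ are $1$, $\omega/n$ and $1/n$. At $z=0$ the last choice is absent.

Exceptions have total probability $o(1)$ up to time $n^3$, and will be ignored.

At an odd pixel following a number $z$, let $a=z+1$ for the first field and $a=z-1$ for the second. Suppose that $a$ is a gray level, the pixel is blank, and $a$ is conditionally no more likely than blank. Then generate $a$ with $c$ times its conditional probability, giving the remainder to blank. In all other cases generate exactly. This generator is local and has deviation at most $\bar\delta$. Where it is altered, it multiplies both rates between blank and $a$ by $c$.

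An image with no stars and only legal pairs consists of numbers followed by blanks. Its front advances when an odd pixel takes a number and the next pixel is updated before that number disappears. The choice is then fixed. Each advance takes mean time $O(n)$.

For the Gibbs sampler, the odds of fixing $z+1$ rather than $z-1$ are $\omega$. Under the altered generator, the value $a$ is entered $c$ times as often. It is then fixed with probability $1/(1+c)+O(1/n)$ instead of $1/2+O(1/n)$, so its odds are multiplied by $\rho+O(1/n)$. The successive fixed numbers thus form a walk reflected at zero, with these odds of increasing:

| | Gibbs sampler | Corrected sampler |
|---|---|---|
| First field | $1$ | $\rho+O(1/n)$ |
| Second field | $\sqrt\rho$ | $1/\sqrt\rho+O(1/n)$ |

Suppose first that the odds are at least one, and start from any image. While there is no star, no update creates an illegal pair. Each update makes its own pairs legal, or creates a star, with probability at least $c$. After expected time $O(\log N)$ there is therefore a star or all pairs are legal. The walk then reaches $m$ or the end of the image, producing a star, in expected time $O(nm^2)$.

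With probability at least $1/2$, an adjacent pixel becomes a star before this star is updated again. Two adjacent stars are permanent, and they spread over the image in time $O(n)$ with probability $1-o(1)$. Repeating the argument after each failure shows that the image consists entirely of stars at time $Cn\log^2n$ with probability at least $0.9$. As in Theorem 3, that image has stationary probability at least $0.9$, and the mixing time is at most $Cn\log^2n$.

Suppose instead that the odds are at most a constant $\rho'<1$, and start from the blank image. The walk reaches $m$ within $N$ steps with probability at most $N(\rho')^{m-1}$, which is $o(1)$ if the constant in $m$ is large. Reaching the end of the image requires $(N-1)/2$ events of rate at most $2/n$. At time $n^3/10$ there is therefore no star, with probability $1-o(1)$. The mixing time is at least $n^3/10$. $\square$

## 4 Conclusion

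A pixelwise form of Bilbro's convergence theorem has been obtained. At fixed temperature and with random updates, a generator of fixed deviation below one can cube the number of sweeps on a planar image but can do no worse, apart from logarithmic factors. The cube arises in the proof as the mixing time multiplied by the area that information can cross in that time.

Three questions are left open. The examples use local energies that grow logarithmically with the image, and the exponent for bounded energies is undetermined. The exponent is also undetermined for local generators applied to Equation 12. Finally, the data in Theorem 3 are constructed for the purpose, and data corrupted by white noise may permit a better comparison.
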